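# A SHORT PROOF OF THE CONVERGENCE RATE OF THE RESET DAVIDON VARIABLE METRIC METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McCormick proved that the Reset Davidon Variable Metric Method, with exact line searches, converges superlinearly over cycles of $n$ steps if its reset points accumulate at a point near which the function is $C^2$ and at which the Hessian is positive definite. A short, self-contained proof is given. The gradient and the error in the Hessian approximation are updated, up to a small perturbation, by the same orthogonal projection, and this reduces the theorem to one scalar recursion. When the Hessian also satisfies a Lipschitz condition, the same estimate gives the known $n$-step quadratic rate for all late cycles.

## Introduction

Let $f\in C^1$ be a function of $n$ variables which is to be minimized without constraints. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $g^k=\nabla f(x^k)$. The method of Davidon [6], as formulated by Fletcher and Powell [8], is the following.

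### Davidon Variable Metric Method (DVMM)

**STEP 0:** Choose a point $x^0$ and a symmetric positive definite matrix $H^0$.

**STEP $k+1$** $(k=0,1,\ldots)$**:** Stop if $g^k=0$. Otherwise put

$$s^k=-H^kg^k,\qquad x^{k+1}=x^k+t^ks^k, \tag{1}$$

where $t^k$ is the smallest local minimizer of $\varphi(t)=f(x^k+ts^k)$ on $t\ge0$. With $\sigma^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$, put

$$H^{k+1}=H^k-\frac{H^ky^k(y^k)'H^k}{(y^k)'H^ky^k}+\frac{\sigma^k(\sigma^k)'}{(\sigma^k)'y^k}. \tag{2}$$

On a positive definite quadratic the method stops within $n$ steps [8]. Powell [13] established convergence for uniformly convex $C^2$ functions, with a superlinear rate under a Lipschitz condition on the Hessian. McCormick [11] treated functions which need not be convex by discarding the matrix periodically. At a limit with positive definite Hessian he obtained an $n$-step superlinear rate. Under a Lipschitz condition he also obtained an $n$-step quadratic rate, for cycles in which the gradient does not fall prematurely.

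McCormick and Ritter [12] studied such rates for conjugate direction methods in general. Further $n$-step quadratic estimates, under hypotheses stronger than $C^2$, are due to Cohen [5] for conjugate gradients, Burmeister [4] for the DVMM, Lenard [10] for its restarted form with inexact searches, and Stoer [14] and Baptist and Stoer [1] for classes of methods which terminate on quadratics.

The object of this paper is a simpler proof of McCormick's main result, Theorem 2 below. His other results are recovered along the way, under his numbering. The rates themselves are not new. The proof is compared with earlier ones after Corollary 2.

### Reset Davidon Variable Metric Method (RDVMM)

Proceed as above, but replace (2) by $H^{k+1}=H^0$ whenever $n+1$ divides $k+1$.

As in [11], the theorems concern an infinite run: every $t^k$ exists and no $g^k$ vanishes.

Four elementary properties of a step will be needed. Suppose that $H^k$ is positive definite. Then $\varphi'(0)<0$, so $t^k>0$ and $\varphi'(t^k)=0$. Hence

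$$(\sigma^k)'g^{k+1}=0,\qquad (\sigma^k)'y^k>0. \tag{3}$$

If $0<\tau\le t^k$, the minimum of $\varphi$ on $[0,\tau]$ is attained only at $\tau$, since any other minimizer would be a local minimizer smaller than $t^k$. Hence

$$f \text{ decreases along the whole segment from } x^k \text{ to } x^{k+1}. \tag{4}$$

Now let

$$B^k=(H^k)^{-1},\qquad V^k=I-\frac{y^k(\sigma^k)'}{(\sigma^k)'y^k}.$$

The matrix $V^k$ annihilates $y^k=g^{k+1}-g^k$ and, by (3), fixes $g^{k+1}$. Therefore

$$g^{k+1}=V^kg^k. \tag{5}$$

The same matrix appears in the standard inverse form of (2) (see Fletcher [7]):

$$B^{k+1}=V^kB^k(V^k)'+\frac{y^k(y^k)'}{(\sigma^k)'y^k}. \tag{6}$$

To verify this, omit the index $k$. Formula (2) gives $H^{k+1}y=\sigma$, and so $H^{k+1}V=H-Hyy'H/(y'Hy)$. Since $y'V'=0$, it follows that $H^{k+1}VBV'=V'$. Thus $H^{k+1}$ times the right side of (6) equals $V'+\sigma y'/(\sigma'y)=I$. That right side is positive semidefinite and invertible, hence positive definite. By induction every $H^k$ is positive definite, (3)–(5) hold at every step, and (6) holds at every step without a reset.

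The points of cycle $c$ are written $x_c^0,\ldots,x_c^{n+1}=x_{c+1}^0$. Other quantities are indexed likewise, so that $H_c^0=H^0$.

**Theorem 1 [Convergence of RDVMM].** If $f\in C^1$, then $\nabla f(x^*)=0$ at each limit point $x^*$ of the reset points $\{x_c^0\}$.

**Proof:** The values $f(x^k)$ decrease, so they converge to $f(x^*)$. Suppose $\nabla f(x^*)\ne0$. The continuous function

$$(x,t)\mapsto \frac{\partial}{\partial t}f\bigl(x-tH^0\nabla f(x)\bigr)$$

is then negative at $(x^*,0)$. Choose $\beta,\tau>0$ so that it is at most $-\beta$ for $\|x-x^*\|\le\tau$ and $0\le t\le\tau$. Whenever $\|x_c^0-x^*\|\le\tau$ we have $t_c^0>\tau$, and (4) gives $f(x_c^1)\le f(x_c^0)-\beta\tau$. This happens for infinitely many $c$, contradicting the convergence of the values. Q.E.D.

**Theorem 2 [Superlinear Convergence].**

If: (1) $f\in C^1$,

(2) $x^*$ is a limit point of the sequence $\{x_c^0\}$ of the RDVMM,

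then: (a) $x^*$ is stationary.

If, in addition,

(3) $f$ is $C^2$ near $x^*$ and $G^*=\nabla^2f(x^*)$ is positive definite,

then: (b) the whole sequence $\{x^k\}$ converges to $x^*$, and

(c)
$$\lim_{c\to\infty}\frac{\|x_c^n-x^*\|}{\|x_c^0-x^*\|}=0 .$$

**Proof:** Theorem 1 gives (a).

Let $A=(G^*)^{1/2}$. The change of variables $x\mapsto A(x-x^*)$ replaces $s,\sigma,g,y,H$ by $As,A\sigma,A^{-1}g,A^{-1}y,AHA$. It preserves the algorithm and changes distances by bounded factors. We may therefore assume

$$x^*=0,\qquad f(0)=0,\qquad G^*=I.$$

For small $r$ put $\omega(r)=\max_{\|x\|\le r}\|\nabla^2f(x)-I\|$. This tends to zero with $r$.

Take any cycle for which $r=\|x_c^0\|$ is so small that

$$\epsilon\equiv\omega(2r)\le\tfrac12 .$$

Taylor's theorem gives $\frac14\|x\|^2\le f(x)\le\frac34\|x\|^2$ for $\|x\|\le2r$. By (4), $f\le\frac34r^2$ on the polygonal path through $x_c^0$ and all later iterates, whereas $f\ge r^2>0$ on the sphere $\|x\|=2r$. The path therefore stays inside that sphere. Since $r$ can be taken arbitrarily small, (b) follows.

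In particular $\epsilon\le\frac12$ for all large $c$. Fix such a cycle and omit the subscript $c$. Integrating the Hessian along segments in the ball of radius $2r$ gives

$$\|y^k-\sigma^k\|\le\epsilon\|\sigma^k\|,\qquad \|g^k-x^k\|\le\epsilon\|x^k\|. \tag{7}$$

For $0\le k\le n$ define

$$u^k=s^k/\|s^k\|,\qquad P^k=I-u^k(u^k)',\qquad E^k=B^k-I .$$

Below, $O(\rho)$ denotes a scalar, vector or matrix whose norm is at most a constant times $\rho$. All constants depend only on $n$ and $\|B^0\|$, so they are the same in every cycle. Part (c) follows from three assertions.

**I.** *There is a constant $M\ge1$ with $\|B^k\|,\|E^k\|\le M$ for $k\le n$. For $k<n$, we have $\|g^{k+1}\|\le4\|g^k\|$ and*

$$g^{k+1}=P^kg^k+O(\epsilon\|g^0\|),\qquad E^{k+1}=P^kE^kP^k+O(\epsilon). \tag{8}$$

Write $u=u^k=\sigma^k/\|\sigma^k\|$ and $w=y^k/\|\sigma^k\|$. By (7), $\|w-u\|\le\epsilon$, so $\|w\|\le\frac32$ and $u'w\ge\frac12$. Consequently

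$$V^k=I-\frac{wu'}{u'w}=P^k+O(\epsilon),\qquad \frac{y^k(y^k)'}{(\sigma^k)'y^k}=\frac{ww'}{u'w}=I-P^k+O(\epsilon), \tag{9}$$

and these two matrices have norms at most $4$ and $5$ respectively. By (5) and (6),

$$\|g^{k+1}\|\le4\|g^k\|,\qquad \|B^{k+1}\|\le16\|B^k\|+5.$$

As only $n$ steps are involved, $M$ exists and $g^k=O(\|g^0\|)$. Substituting (9) into (5) and (6) now gives (8).

**II.** *For $0\le i<k\le n$,*

$$\|g^k\|\,|(u^i)'u^k|=O(\epsilon\|g^0\|). \tag{10}$$

Consider the seminorms

$$N^k(v)=|v'g^k|+\|g^k\|\,\|E^kv\|\qquad(0\le k\le n),$$

and let $v$ be a unit vector. The equation $B^ks^k=-g^k$ says that $u^k=-g^k/\|s^k\|-E^ku^k$, and it implies $\|g^k\|/\|s^k\|\le M$. Since $E^k$ is symmetric,

$$\|g^k\|\,|v'u^k|\le M\,N^k(v). \tag{11}$$

Next, $P^kv=v-(v'u^k)u^k$ and $N^k(u^k)\le2M\|g^k\|$. The triangle inequality and (11) give

$$N^k(P^kv)\le(1+2M^2)\,N^k(v). \tag{12}$$

Finally, assertion I gives, for $k<n$,

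$$N^{k+1}(v)\le4N^k(P^kv)+O(\epsilon\|g^0\|). \tag{13}$$

Take $v=u^i$. Since $P^iu^i=0$, (13) shows that $N^{i+1}(u^i)=O(\epsilon\|g^0\|)$. By (12) and (13), each further step multiplies this bound by at most a constant and adds $O(\epsilon\|g^0\|)$. Hence

$$N^k(u^i)=O(\epsilon\|g^0\|)\qquad(i<k\le n), \tag{14}$$

and (11) yields (10).

**III.** *There are indices $0\le i<k\le n$ with $|(u^i)'u^k|\ge1/n$.*

The $n+1$ unit vectors $u^0,\ldots,u^n$ are linearly dependent. Dividing a dependence relation by a coefficient of largest modulus gives $u^j=\sum_{l\ne j}\lambda_lu^l$ for some $j$, with all $|\lambda_l|\le1$. Taking the inner product with $u^j$ gives $1\le\sum_{l\ne j}|(u^j)'u^l|$, and this sum has $n$ terms.

For the pair supplied by III, (10) says that $g^k=O(\epsilon\|g^0\|)$. By I, $g^n=O(\epsilon\|g^0\|)$ as well. By (7), $\|x^n\|\le2\|g^n\|$ and $\|g^0\|\le\frac32\|x^0\|$. Thus there is a constant $K$ such that, for all large $c$,

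$$\|x_c^n\|\le K\,\omega\bigl(2\|x_c^0\|\bigr)\,\|x_c^0\|. \tag{15}$$

Since $x_c^0\to0$, this proves (c). Q.E.D.

The matrices can be treated with the same estimates.

**Corollary 1 [Convergence to the Inverse Hessian].** Assume hypotheses (1)–(3) of Theorem 2. Let $J$ be an infinite set of cycles such that, for some $\delta>0$,

$$\|g_c^{n-1}\|\ge\delta\|g_c^0\|\qquad(c\in J). \tag{16}$$

Then $H_c^n\to(G^*)^{-1}$ as $c\to\infty$ in $J$.

(Condition (16) corresponds to case (ii) of the proof in [11], from which the corollary is drawn there.)

**Proof:** Keep the normalization and notation above. Condition (16) persists, possibly with another $\delta$, and constants may now depend on $\delta$. By I and (16), $\|g^0\|=O(\|g^k\|)$ for $k\le n-1$. Hence (10) and (14) give

$$(u^i)'u^k=O(\epsilon),\qquad E^ku^i=O(\epsilon)\qquad(i<k\le n-1).$$

It follows that $E^{n-1}P^{n-1}u^i=O(\epsilon)$ for $i<n-1$, and this vector is zero for $i=n-1$. Let $U$ have columns $u^0,\ldots,u^{n-1}$. Then $E^nU=O(\epsilon)$ by (8). Also $U'U=I+O(\epsilon)$, so $\|U^{-1}\|\le2$ for large $c\in J$. Therefore $E^n=O(\epsilon)$, and for large $c\in J$,

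$$H^n=(I+E^n)^{-1}=I+O(\epsilon). \tag{17}$$

Q.E.D.

Estimate (15) already contains the quadratic rate.

**Theorem 3 [Quadratic Rate of Convergence].**

If: (1) hypotheses (1)–(3) of Theorem 2 hold,

(2) $\|\nabla^2f(x)-G^*\|\le L\|x-x^*\|$ for some $L$ and all $x$ near $x^*$,

then: there is a constant $K_1$ such that, for every sufficiently large $c$,

$$\|x_c^n-x^*\|\le K_1\|x_c^0-x^*\|^2 .$$

(Hypothesis (2) follows from the Lipschitz condition of [11]. The conclusion is obtained there only along sets of cycles satisfying (16).)

**Proof:** In the normalized variables, hypothesis (2) gives $\omega(r)\le L_1r$ for some $L_1$ and all small $r$. Insert this in (15). Q.E.D.

**Corollary 2.** Assume the hypotheses of Theorem 3 and let $J$ satisfy (16). Then for some $K_2$ and all large $c\in J$,

$$\|H_c^n-(G^*)^{-1}\|\le K_2\|x_c^0-x^*\| .$$

**Proof:** Insert $\epsilon\le2L_1\|x_c^0\|$ in (17). Q.E.D.

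Assertions I–III use the vector $s^n=-H^ng^n$, with $H^n$ given by (2), but they use no step along it. Theorems 2 and 3 therefore hold for any fixed reset period of at least $n$ steps. This includes the period $n$ mentioned in [11].

Several ingredients are borrowed. The idea of showing that the directions are approximately conjugate is McCormick's, and the two terms of $N^k$ are counterparts of his propositions I and II. The action of a variable metric update as a two-sided projection on a normalized error matrix goes back to Broyden [2] and underlies the local analysis of Broyden, Dennis and Moré [3]; see also Guo and Lewis [9]. Theorem 1 is the usual steepest descent argument, and assertion III is the usual diagonal dominance argument.

The simplification comes from using (5) and (6) together. The proof in [11] needs two-sided bounds on the matrices and step lengths, two nested subsequences, a case distinction on the size of $g_c^{n-1}$, a joint induction on three propositions, and the inversion of a matrix of directions. The induction must then be run again for Theorem 3. Here an upper bound on $B^k$ and the recursion (12)–(13) suffice for both rates. No case distinction arises, because the weight $\|g^k\|$ in (10) allows conjugacy to fail only where the gradient is already small. Among $n+1$ directions it must fail somewhere, and that gives the theorem.

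The other established route, represented by [5], [14] and [1], starts from finite termination on quadratics and transfers it to $f$ by perturbation estimates. (This description rests on published summaries and on recollection, not on a line-by-line comparison.) The present proof needs neither a comparison run on a quadratic model nor the termination theorem. Indeed it proves that theorem: for a positive definite quadratic $\epsilon=0$, and assertions I–III show that $g^0,\ldots,g^n$ cannot all be nonzero.
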